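\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs,algorithm,algorithmic}

\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathscr{Q}}
\newcommand{\EE}{\mathscr{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RE}{\operatorname{Re}}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Notation}{Notation}
\newtheorem{Example}{Example}
\newtheorem{Problem}{Problem}

\title{The Worst-Case Order of Reduced LPV State-Space Models under Rate-Bounded Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many states a reduced linear parameter-varying (LPV) model needs if the scheduling signal changes by at most $\nu\le1$ per step. We consider normalized, single-input single-output, discrete-time affine models with decay rate $\gamma\le1/2$ on a compact convex scheduling set. The worst-case order for an $\ell_2$-gain error $\eps\to0$ grows polynomially in $1/\eps$, and we determine the exponent up to constant factors.

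Let $\nu\ge\gamma^2$. For models which are exponentially stable along the admissible signals, the exponent is $\sqrt\nu/\gamma$. It is the same for quadratically stable models on an ellipsoid of dimension at least two. For quadratically stable models on a polytope it drops to $(\nu/\gamma^2)^{1/3}+\nu/\gamma$. For $\nu<\gamma^2$ it is $\log(\gamma^{-1}\log\frac1\nu)/\log\frac1\nu$ in all cases. The constant factors depend only on the scheduling set and the overshoot constant.

For quadratically stable models these exponents are attained by a moment matching projection, which has an a priori error bound and preserves the Lyapunov function. The lower bounds hold even for reduced models which depend arbitrarily on a fixed window of scheduling values.
\end{abstract}

\section{INTRODUCTION}

This paper concerns discrete-time linear parameter-varying state-space representations (\emph{LPV-SS representations})
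\begin{equation}\label{eq:sys}
\Sigma\left\{
\begin{aligned}
x(t+1)&=A(p(t))x(t)+B(p(t))u(t),\\
y(t)&=C(p(t))x(t),\qquad x(0)=0,
\end{aligned}\right.
\end{equation}
with state $x(t)\in\mathbb{R}^{n_x}$ and scalar input and output. The scheduling signal takes values in a compact convex set $\PP\subseteq\mathbb{R}^{n_p}$, $n_p\ge1$, with non-empty interior. The dependence on it is static and affine: $A(p)=A_0+\sum_{i=1}^{n_p}A_ip_i$, and likewise for $B$ and $C$. We assume a bound $\nu$ on the change of $p(t)$ in one step.

\textbf{Contribution of the paper}
Ba\c{s}tu\u{g} et al.\ \cite{bastug} reduce \eqref{eq:sys} by matching all sub-Markov parameters up to a length $N$. They point out the tradeoff between order and accuracy, and they name the absence of error bounds as the main weakness of their method. We determine this tradeoff, in the worst case and over all reduction methods, as a function of the rate bound.

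Suppose that $\Sigma$ decays like $e^{-\gamma t}$, and write the order needed for error $\eps$ as $(1/\eps)^{\alpha}$. Matching all sub-Markov parameters up to a length which guarantees this error costs an exponent proportional to $1/\gamma$, however slow the scheduling is (Example~\ref{ex:full}). Theorem~\ref{th:main} gives the best possible exponent up to constant factors. For $\gamma\le1/2$ and $\gamma^2\le\nu\le1$ it is as follows.
\begin{center}
\begin{tabular}{|l|l|c|}
\hline
\textbf{Stability} & $\PP$ & \textbf{Exponent}\\ \hline
exponential & any & $(\nu/\gamma^2)^{1/2}$\\ \hline
quadratic & ellipsoid, $n_p\ge2$ & $(\nu/\gamma^2)^{1/2}$\\ \hline
quadratic & polytope & $(\nu/\gamma^2)^{1/3}+\nu/\gamma$\\ \hline
\end{tabular}
\end{center}
The theorem also covers $\nu<\gamma^2$.

In particular, the exponent stays bounded as $\gamma\to0$ if and only if $\nu=O(\gamma^2)$. It is not enough that the scheduling signal needs a full time constant to cross $\PP$: for $\nu=\gamma$ the exponent is still of order $\gamma^{-1/2}$ or $\gamma^{-1/3}$. Moreover, a common quadratic Lyapunov function improves the order of the exponent on a polytope, but not on an ellipsoid.

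\textbf{Motivation}
Scheduling variables such as speed, altitude or temperature cannot jump, and LPV analysis and synthesis routinely use rate bounds. Model reduction is mostly done at one of two extremes. Local methods reduce the frozen models, and so they treat the scheduling as constant. Global methods such as \cite{bastug} spend states on scheduling signals which never occur. It is therefore natural to ask what a given rate bound is worth, and which moments should be matched in order to profit from it.

Among earlier work, balanced truncation \cite{wood,farhood} can take restrictions on the scheduling into account through varying Gramians. Its error bounds involve the generalized singular values of the given model, so they do not tell in advance which order is needed. Oblique projections \cite{theis} and the Loewner framework \cite{gosea} are further alternatives, and \cite{olucha} compares several methods. Moment matching for restricted inputs of bilinear systems is studied in \cite{nice}. The closest work on slow scheduling is \cite{alkhoury}, which bounds the difference between two quadratically stable models with equivalent minimal frozen models. For time-invariant systems, optimal reduction is related to Kolmogorov widths in \cite{unger}. We are not aware of earlier matching bounds on the order in terms of a rate bound.

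Several ideas are borrowed. We approximate by sparse Taylor expansions as in \cite{cds,cd}, and we cover Lipschitz signals as in \cite{kt}. The lower bounds use the approximate rank of Hadamard matrices \cite{krause} and the usual cutting argument of communication complexity. The main new tool is Lemma~\ref{lem:deform}. In the spirit of Stein interpolation \cite{stein}, it embeds a polytopic contractive model in an analytic family which contains almost parameter-independent models.

The proposed projection method for quadratically stable models has the following properties:
\begin{itemize}
\item it preserves affine dependence and the Lyapunov function,
\item its bounds on error and order do not depend on $n_x$,
\item its order exponent is optimal up to a constant factor on polytopes and ellipsoids.
\end{itemize}
The results are worst-case statements. The constants depend on $\PP$ and are not optimized, and no numerical experiments are reported.

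\textbf{Outline:}
Section~\ref{sec:def} defines the model classes and the error. Section~\ref{sec:prel} states the problem and the main theorem, and introduces the moments. Section~\ref{sec:red} constructs the reduced models. Section~\ref{sec:ex} presents the examples which give the lower bounds.

\section{LPV-SS REPRESENTATIONS WITH RATE-BOUNDED SCHEDULING}\label{sec:def}

\begin{Notation}
Throughout, $0<\gamma\le1/2$, $0<\nu\le1$, and $M\ge1$ is fixed. The letters $c$ and $K$ denote positive constants which depend only on $\PP$ and $M$, and which may change from line to line. For real or complex scheduling vectors, $|\cdot|$ is the maximum norm. Unless stated otherwise, $\norm{\cdot}$ is the Euclidean norm or the norm induced by it.
\end{Notation}

A finite or infinite sequence $\mathbf p=(p(0),p(1),\dots)$ is \emph{$\nu$-slow} if $|p(t+1)-p(t)|\le\nu$ for all $t$. A $\nu$-slow sequence in $\PP$ is simply called \emph{slow}. A finite slow sequence can be prolonged by repeating its last value.

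The \emph{order} of $\Sigma$ is $n_x$. Its impulse states and \emph{kernels} are
\begin{align*}
x_k(\mathbf p)&=A(p(k))\cdots A(p(1))B(p(0)),\\
h_k(\mathbf p)&=C(p(k+1))\,x_k(\mathbf p),\qquad k\ge0.
\end{align*}
Thus $y(t)=\sum_{k<t}h_k(p(t-k-1),\dots,p(t))\,u(t-k-1)$. The kernel $h_k$ is multi-affine, and its coefficients are the sub-Markov parameters of length $k$. A representation $\bar\Sigma$ is an $N$-partial realization in the sense of \cite{bastug} if $\bar h_k=h_k$ for $k\le N$.

The error $\norm{\Sigma-\bar\Sigma}_\nu$ is the supremum of $\norm{y-\bar y}_{\ell_2}$ over all slow $\mathbf p$ and all inputs with $\norm{u}_{\ell_2}\le1$. Let $e_k$ be the supremum of $|h_k-\bar h_k|$ over slow sequences. A unit impulse and Young's inequality give, respectively, the two inequalities
\begin{equation}\label{eq:young}
\sup_k e_k\le\norm{\Sigma-\bar\Sigma}_\nu\le\sum_k e_k .
\end{equation}

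\begin{Definition}[Model classes]
The class $\QQ$ consists of the representations, of any order, with
\[
\norm{A(p)}\le e^{-\gamma},\quad \norm{B(p)}\le1,\quad \norm{C(p)}\le1\qquad(p\in\PP).
\]
The class $\EE$ consists of those for which, in \emph{some} norm on the state space, $\norm{B(p)}\le1$ and $\norm{C(p)}\le1$ on $\PP$, and
\[
\norm{A(p(k))\cdots A(p(1))}\le Me^{-\gamma k}
\]
for all $k$ and all slow sequences.
\end{Definition}

Every model with a common quadratic Lyapunov function of decay rate $\gamma$ lies in $\QQ$ after a change of basis and a scaling of input and output. Clearly $\QQ\subseteq\EE$. Members of $\EE$ may be unstable under fast scheduling. Since $\PP$ contains a ball, $\norm{A_i}\le K$ and $\norm{B_i}\le K$ in both classes.

We will use the following construction repeatedly. Let $G_t(p)$, $0\le t\le k+1$, be affine matrices of size $w_t\times w_{t-1}$, where $w_{-1}=w_{k+1}=1$. The associated \emph{chain} has the state space $\mathbb{R}^{w_0}\oplus\dots\oplus\mathbb{R}^{w_k}$. Its matrix $B$ writes $G_0$ into block $0$, its matrix $A$ maps block $t-1$ to block $t$ by $G_t$ and annihilates block $k$, and its matrix $C$ applies $G_{k+1}$ to block $k$. All its kernels vanish, except
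\[
h_k(\mathbf p)=G_{k+1}(p(k+1))\cdots G_0(p(0)).
\]
In the Euclidean norm and in the $\ell_1$ norm, $\norm{A(p)}=\max_{1\le t\le k}\norm{G_t(p)}$. Under parallel connection, orders and kernels add up.

\section{MODEL REDUCTION UNDER RATE BOUNDS: PRELIMINARIES}\label{sec:prel}

\begin{Problem}
For $\mathscr C\in\{\QQ,\EE\}$, let $r_{\mathscr C}(\eps)$ be the least $r$ such that for every $\Sigma\in\mathscr C$ there is an LPV-SS representation $\bar\Sigma$ of order at most $r$ with $\norm{\Sigma-\bar\Sigma}_\nu\le\eps$. Determine the growth of $r_{\mathscr C}(\eps)$ as $\eps\to0$.
\end{Problem}

\begin{Theorem}[Main result]\label{th:main}
Consider the following cases.
\begin{itemize}
\item[(a)] $\nu<\gamma^2$, $\mathscr C$ is $\QQ$ or $\EE$, and
\[
\alpha=\frac{\log(\gamma^{-1}\log(1/\nu))}{\log(1/\nu)} .
\]
\item[(b)] $\nu\ge\gamma^2$ and $\alpha=\sqrt\nu/\gamma$. Here either $\mathscr C=\EE$, or $\mathscr C=\QQ$ and $\PP$ is an ellipsoid with $n_p\ge2$.
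\item[(c)] $\nu\ge\gamma^2$, $\mathscr C=\QQ$, $\PP$ is a polytope, and
\[
\alpha=(\nu/\gamma^2)^{1/3}+\nu/\gamma .
\]
\end{itemize}
In each case, for all sufficiently small $\eps$,
\[
\eps^{-c\alpha}\le r_{\mathscr C}(\eps)\le\eps^{-K\alpha}.
\]
For $\mathscr C=\QQ$ the upper bound is attained by an orthogonal projection $\bar\Sigma\in\QQ$ of $\Sigma$, and in cases (b) and (c) it then holds for all $\eps\le\gamma$.

For every fixed $\Delta\in\mathbb N$, the lower bound remains true if the matrices of $\bar\Sigma$ at time $t$ may be arbitrary functions of $t$ and of the values $p(\tau)$ with $|\tau-t|\le\Delta$.
\end{Theorem}

How small $\eps$ has to be may depend on all parameters, including $\Delta$. The last assertion covers reduced models which depend on the increments of the scheduling signal, as they arise from parameter-dependent state transformations. The proof is completed at the end of Section~\ref{sec:ex}.

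\begin{Example}[Matching all sub-Markov parameters]\label{ex:full}
Let $k$ be even and $\hat p=(1,p^\T)^\T$. For small $\eta>0$, the parallel connection of two chains gives a $\Sigma\in\QQ$ whose only non-zero kernel is
\[
h_k=\tfrac12e^{-\gamma k}+\eta\prod_{t=0}^{k/2}\hat p(t)^\T\hat p(k+1-t).
\]
The zero system is an $N$-partial realization for every $N<k$, and its error is at least $\frac12e^{-\gamma k}$, already for constant signals. Index the coefficients of $h_k$ by the first half of the variables and the reversed second half. This gives a positive definite matrix of size $(n_p+1)^{k/2+1}$, which factors through the state space of every $k$-partial realization. So a matching length which by itself guarantees error $\eps$ costs the exponent $\log(n_p+1)/(2\gamma)$ at least, for every $\nu$.
\end{Example}

Sub-Markov parameters are Taylor coefficients at the zero scheduling signal. We will instead expand around staircase signals, in multiscale coordinates.

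Let $\Omega\subseteq\mathbb{R}^s$ be bounded, let $L$ be a power of two, and let $N=mL$. A \emph{skeleton} is a sequence $q(0),\dots,q(N-1)$ in $\nu L\,\mathbb Z^s$ which is constant on each of the $m$ consecutive windows of length $L$, jumps by at most $\nu L$ between windows, and starts at a point obtained by rounding down a point of $\Omega$.

Let $\beta(\tau)=\gcd(\tau,L)$. Given a skeleton, introduce variables $d(\tau)\in\mathbb C^s$, $0\le\tau<N$, by
\begin{equation}\label{eq:coord}
z(t)=q(t)+\sum_{\tau:\ \tau\le t<\tau+\beta(\tau)}d(\tau).
\end{equation}
The entries of $d(\tau)$ receive a weight $w(\tau)$. We use one of two weightings, each with associated numbers $R$ and $\sigma$:
\begin{itemize}
\item \emph{graded}: $w(\tau)=1+\log_2(L/\beta(\tau))$, $R=7/4$, $\sigma=9/4$;
\item \emph{flat}: $w(\tau)=1$, any $R\ge2$, and $\sigma=L\ge2$.
\end{itemize}

\begin{Definition}[Moments]
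Let $F$ be a polynomial in $z(0),\dots,z(N-1)$ whose coefficients are real vectors or matrices. The \emph{moments} of $F$ are its coefficients as a polynomial in the variables $d$, for all skeletons. The \emph{weight} of a moment is the weighted degree of its monomial.
\end{Definition}

\begin{Lemma}[Approximation by moments]\label{lem:mom}
Let $J\in\mathbb N$.
\begin{itemize}
\item[(i)] The number of moments of weight at most $J$ is at most $(2+\operatorname{diam}\Omega/\nu)^se^{10sm}\sigma^J$.
\item[(ii)] Let $\mathbf p$ be $\nu$-slow in $\Omega$. Suppose that, in some complex norm, $\norm{F(\mathbf z)}\le E$ for all complex $\mathbf z$ with $\max_t|z(t)-p(t)|\le10R\nu L$. Then $F(\mathbf p)$ is within $2ER^{-J}$ of the real span of these moments.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) There are at most $(2+\operatorname{diam}\Omega/\nu)^s3^{sm}$ skeletons. Since $\sigma\ge2$, the number of monomials of weight at most $J$ is at most
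\[
\sigma^J\prod_\tau\bigl(1-\sigma^{-w(\tau)}\bigr)^{-s}\le\sigma^J\exp\Bigl(2s\sum_\tau\sigma^{-w(\tau)}\Bigr).
\]
For the flat weighting the last sum is $m$. For the graded weighting, at most $2^jm$ indices have weight $j+1$, so the sum is at most $m\sum_{j\ge0}2^j(4/9)^{j+1}=4m$.

(ii) Round down the first value of $\mathbf p$ in each window. This gives a skeleton $q$. Put $d(\tau)=p(\tau)-q(\tau)$ if $L$ divides $\tau$, and $d(\tau)=p(\tau)-p(\tau-\beta(\tau))$ otherwise. Then $|d(\tau)|\le\nu\beta(\tau)$.

The indices $\tau$ in \eqref{eq:coord} are $t$ and the numbers obtained from it by repeatedly clearing the lowest non-zero binary digit, until a multiple of $L$ is reached. Hence their values $\beta(\tau)$ are distinct, and the sum telescopes to $p(t)-q(t)$.

Let $\mathbf z_\zeta$ be given by \eqref{eq:coord} with $\zeta^{w(\tau)}d(\tau)$ in place of $d(\tau)$, where $|\zeta|\le R$. For the flat weighting, $|z_\zeta(t)-q(t)|\le2R\nu L$. For the graded weighting,
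\[
|z_\zeta(t)-q(t)|\le\nu L\sum_{j\ge0}R^{j+1}2^{-j}=8R\nu L .
\]
As $|p(t)-q(t)|\le2\nu L$, we get $\norm{F(\mathbf z_\zeta)}\le E$. The coefficient of $\zeta^i$ in $F(\mathbf z_\zeta)$ is a real combination of moments of weight $i$. By Cauchy's estimate its norm is at most $ER^{-i}$. Set $\zeta=1$ and sum over $i>J$.
\end{proof}

\begin{Lemma}[Choice of scales]\label{lem:scale}
Let $\alpha$ be as in Theorem~\ref{th:main}(a) if $\nu<\gamma^2$, and let $\alpha=\sqrt\nu/\gamma$ otherwise. One can choose $L$ and a weighting such that $R\nu L^2\le7$, $R/\sqrt\sigma\ge7/6$, and
\[
\Gamma:=\frac1{\gamma L}+\Bigl(1+\frac1{\gamma L}\Bigr)\frac{\log(2\sigma)}{\log(R/\sqrt\sigma)}\le K\alpha .
\]
\end{Lemma}

\begin{proof}
The graded weighting with $\nu^{-1/2}\le L<2\nu^{-1/2}$ satisfies the first two conditions and gives $\Gamma\le K(1+\sqrt\nu/\gamma)$. This settles the case $\nu\ge\gamma^2$.

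Let $\nu<\gamma^2$ and $L_0=\gamma^{-1}\log(1/\nu)$, so that $L_0>e$. If $2L_0>\nu^{-1/5}$, then $\alpha\ge1/10$ and the same choice works. Otherwise take the flat weighting with $L_0\le L<2L_0$ and $R=\nu^{-3/5}$. Then $R\nu L^2\le1$, $R/\sqrt\sigma\ge\nu^{-1/2}$, $1/(\gamma L)\le\min(1,\alpha)$ and $\log(2\sigma)\le3\log L_0$. Hence $\Gamma\le13\alpha$.
\end{proof}

\section{MODEL REDUCTION UNDER RATE BOUNDS}\label{sec:red}

We first treat $\QQ$ on a general scheduling set, then $\QQ$ on a polytope, and finally $\EE$. For $\QQ$ we project as in \cite[Theorem 1]{bastug}, but onto a different subspace.

\begin{Lemma}[Projection error]\label{lem:proj}
Let $\Sigma\in\QQ$ and $V^\T V=I$. Suppose that $x_k(\mathbf p)$ is within $\delta$ of $\operatorname{im}V$ for all slow $\mathbf p$ and all $k<N$. Define $\bar\Sigma$ by
\begin{equation}\label{eq:proj}
\bar A_i=V^\T A_iV,\qquad \bar B_i=V^\T B_i,\qquad \bar C_i=C_iV .
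\end{equation}
Then $\bar\Sigma\in\QQ$ and $\norm{\Sigma-\bar\Sigma}_\nu\le N^2\delta+4e^{-\gamma N}/\gamma$.
\end{Lemma}

\begin{proof}
Projection does not increase norms, so $\bar\Sigma\in\QQ$. With $\Pi=VV^\T$ we have $x_0-V\bar x_0=(I-\Pi)x_0$ and
\[
x_k-V\bar x_k=(I-\Pi)x_k+\Pi A(p(k))(x_{k-1}-V\bar x_{k-1}).
\]
Hence $e_k\le(k+1)\delta$ for $k<N$. For $k\ge N$ we have $e_k\le2e^{-\gamma k}$. Now apply \eqref{eq:young}.
\end{proof}

\begin{algorithm}[h]
\caption{Moment matching along skeletons\newline
\textbf{Inputs:} $\Sigma\in\QQ$, $\nu$, $L$, a weighting, $N=mL$, $J$.\newline
\textbf{Output:} $\bar\Sigma\in\QQ$.}\label{alg}
\begin{algorithmic}
\FOR{each skeleton $q$ for $\Omega=\PP$}
\STATE With $z(t)$ as in \eqref{eq:coord}, compute $x_0=B(z(0))$ and $x_k=A(z(k))x_{k-1}$, $k<N$, as polynomials in $d$. Drop the monomials of weight above $J$ after each step.
\ENDFOR
\STATE Let the columns of $V$ be an orthonormal basis of the span of all coefficients obtained.
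\RETURN $\bar\Sigma$ given by \eqref{eq:proj}.
\end{algorithmic}
\end{algorithm}

By induction on $k$, the polynomials $x_k$ and $V\bar x_k$ have the same moments of weight at most $J$ for $k<N$. The number of operations is polynomial in $n_x$, $N$ and the number of moments.

\begin{Theorem}\label{th:general}
If $R\nu L^2\le7$, then Algorithm~\ref{alg} returns a representation of order at most $N(K/\nu)^{n_p}e^{KN/L}\sigma^J$ with
\[
\norm{\Sigma-\bar\Sigma}_\nu\le2N^2e^{KN/L}R^{-J}+4e^{-\gamma N}/\gamma .
\]
With $\alpha$ and the choices of Lemma~\ref{lem:scale}, error $\eps$ is reached with order at most $\eps^{-K\alpha}$ for all sufficiently small $\eps$. If $\nu\ge\gamma^2$, this holds for all $\eps\le\gamma$.
\end{Theorem}

\begin{proof}
For complex $z$ within $10R\nu L\le70/L$ of $\PP$, the norms of $A(z)$ and $B(z)$ are at most $1+K/L$. So Lemma~\ref{lem:mom} applies to each $x_k$, $k<N$, with $E=e^{KN/L}$. Together with Lemma~\ref{lem:proj} this proves the two bounds.

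Let $\Lambda=\log(1/\eps)$. Take the least multiple $N$ of $L$ for which the second error term is at most $\eps/2$. Then take the least $J$ for which the first one is at most $\eps/2$. As $\eps\to0$,
\[
N=\frac{\Lambda}{\gamma}+O(1),\qquad J\le\Bigl(1+\frac{K}{\gamma L}+o(1)\Bigr)\frac{\Lambda}{\log R}.
\]
So the logarithm of the order is eventually at most $K\Gamma\Lambda$.

If $\nu\ge\gamma^2$ and $\eps\le\gamma$, then $L\le2/\gamma$ and $N\le K\Lambda/\gamma$. Hence $\log N$, $\log(1/\nu)$, $N/L$ and $J$ are all at most $K\alpha\Lambda$, while $\sigma=9/4$.
\end{proof}

Theorem~\ref{th:general} balances the number $N/L$ of windows against the growth $\nu LN$ caused by complex scheduling values. To do better, we reduce the sensitivity of $A$ to the scheduling by a factor $\theta$, and recover the true model by analytic continuation.

\begin{Lemma}[Deformation towards a vertex]\label{lem:deform}
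Let $U_1,\dots,U_s$ be real $n\times n$ matrices of norm at most one. Let $0<\theta\le1$ and $\xi_0=(1-\theta)/(1+\theta)$. For each $a\in\{1,\dots,s\}$ there is an $n\times n$ matrix $\mathcal A_a(z,\xi)$, affine in $z\in\mathbb C^s$, analytic in $|\xi|<1$ and real for real arguments, with the following properties. For every probability vector $\lambda\in\mathbb R^s$ and all $z,z'\in\mathbb C^s$:
\begin{itemize}
\item[(i)] $\mathcal A_a(\lambda,\xi_0)=\sum_b\lambda_bU_b$;
\item[(ii)] $\norm{\mathcal A_a(\lambda,\xi)}\le1$ if $\lambda_a\ge1/(2s)$ and $|\xi|<1$;
\item[(iii)] $\norm{\mathcal A_a(z,\xi)-\mathcal A_a(z',\xi)}\le12s^2\theta|z-z'|$ if $|\xi|\le1/2$.
\end{itemize}
\end{Lemma}

\begin{proof}
Each $U_b$ is the upper left block of the orthogonal matrix (the Halmos dilation \cite{halmos})
\[
\hat U_b=\begin{bmatrix}U_b&(I-U_bU_b^\T)^{1/2}\\(I-U_b^\T U_b)^{1/2}&-U_b^\T\end{bmatrix}.
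\]
Put $T_b=I-\hat U_a^\T\hat U_b$, so that $T_a=0$, and
\begin{align*}
\psi(\xi)&=\frac1{4s}\Bigl(\frac1\theta\,\frac{1-\xi}{1+\xi}-1\Bigr),\\
T_b(\xi)&=T_b\bigl(I+\psi(\xi)T_b\bigr)^{-1}.
\end{align*}
Let $\mathcal A_a(z,\xi)$ be the upper left block of $\hat U_a\bigl(I-\sum_bz_bT_b(\xi)\bigr)$.

The matrix $T_b$ is normal. Each of its non-zero eigenvalues $f$ satisfies $|1-f|=1$, that is, $\RE(1/f)=1/2$. For $|\xi|<1$,
\begin{equation}\label{eq:re}
\RE\Bigl(\frac1f+\psi(\xi)\Bigr)=\frac12-\frac1{4s}+\frac1{4s\theta}\RE\frac{1-\xi}{1+\xi},
\end{equation}
and the last term is positive. So $T_b(\xi)$ is well defined, analytic and normal. Its non-zero eigenvalues $g$ are given by $1/g=1/f+\psi(\xi)$.

Property (i) follows from $\psi(\xi_0)=0$.

For (ii), let $\mu=1-\lambda_a\le1-1/(2s)$. By \eqref{eq:re},
\[
|1-\mu g|^2=1-\mu|g|^2\bigl(2\RE(1/g)-\mu\bigr)\le1 .
\]
Thus $\norm{I-\mu T_b(\xi)}\le1$. If $\mu>0$, then $I-\sum_b\lambda_bT_b(\xi)$ is the convex combination of these matrices with the weights $\lambda_b/\mu$, $b\ne a$. If $\mu=0$, it is the identity.

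For (iii), note that $\RE\frac{1-\xi}{1+\xi}\ge\frac13$ when $|\xi|\le\frac12$. Then \eqref{eq:re} gives $|1/g|\ge1/(12s\theta)$, so $\norm{T_b(\xi)}\le12s\theta$.
\end{proof}

\begin{Theorem}\label{th:poly}
Let $\PP$ be a polytope, $\nu\ge\gamma^2$, $\eps\le\gamma$ and $\Sigma\in\QQ$. There is a projection \eqref{eq:proj} with $\norm{\Sigma-\bar\Sigma}_\nu\le\eps$ and order at most $\eps^{-K((\nu/\gamma^2)^{1/3}+\nu/\gamma)}$.
\end{Theorem}

\begin{proof}
\emph{Step 1: barycentric coordinates.}
Let $v_1,\dots,v_s$ be the vertices of $\PP$. Triangulate $\PP$ without new vertices. The barycentric coordinates define a Lipschitz map $\lambda$ from $\PP$ to the probability simplex $\Omega\subseteq\mathbb R^s$, with $p=\sum_b\lambda_b(p)v_b$. If $\mathbf p$ is slow, then $\lambda(t):=\lambda(p(t))$ is $\nu'$-slow, where $\nu'=K_0\nu$ and $K_0\ge1$ depends only on $\PP$.

Put $\Lambda=\log(1/\eps)$ and $\theta=(\gamma^2/\nu)^{1/3}$. Use the graded weighting with
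\[
(\nu\gamma)^{-1/3}\le L<2(\nu\gamma)^{-1/3}.
\]
Let $N$ be the least multiple of $L$ with $4e^{-\gamma N}/\gamma\le\eps/2$. Since $L\le2/\gamma$, we have $N\le K\Lambda/\gamma$. Since $(\nu\gamma)^{1/3}=\gamma/\theta$, it follows that
\begin{equation}\label{eq:balance}
N/L\le K\Lambda/\theta,\qquad \theta\nu'LN\le K\Lambda/\theta .
\end{equation}

\emph{Step 2: labels.}
A \emph{label} is a sequence $\mathbf a=(a(0),\dots,a(N-1))$ in $\{1,\dots,s\}$ which is constant on the consecutive intervals of length $1+\lfloor1/(2s\nu')\rfloor$. There are at most $s^{1+2s\nu'N}$ labels. Every slow $\mathbf p$ has a label with $\lambda_{a(t)}(t)\ge1/(2s)$ for all $t<N$: take a largest coordinate at the start of each interval.

Apply Lemma~\ref{lem:deform} to $U_b=A(v_b)$. For each label and each $k<N$, define polynomials $X^{\mathbf a}_{k,i}$ by
\begin{multline*}
\sum_{i\ge0}X^{\mathbf a}_{k,i}(\mathbf z)\,\xi^i=\mathcal A_{a(k)}(z(k),\xi)\cdots\\
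\cdots\mathcal A_{a(1)}(z(1),\xi)\sum_bz_b(0)B(v_b).
\end{multline*}
Let $\operatorname{im}V$ be the span of the moments of weight at most $J$ of all $X^{\mathbf a}_{k,i}$ with $i\le I_0$. Here the moments are taken with respect to $\Omega$ and $\nu'$, and $I_0$, $J$ are chosen below.

\emph{Step 3: approximation.}
Fix a slow $\mathbf p$, its coordinate sequence $\boldsymbol\lambda$, and a label as in Step 2. By Lemma~\ref{lem:deform}(i),
\[
x_k(\mathbf p)=\sum_{i\ge0}X^{\mathbf a}_{k,i}(\boldsymbol\lambda)\,\xi_0^i .
\]
By Lemma~\ref{lem:deform}(ii) and Cauchy's estimate, $\norm{X^{\mathbf a}_{k,i}(\boldsymbol\lambda)}\le1$. As $\xi_0\le e^{-2\theta}$ and $1-\xi_0\ge\theta$, the terms with $i>I_0$ contribute at most $\theta^{-1}e^{-2\theta I_0}$.

Now let $\mathbf z$ be within $\eta=10R\nu'L$ of $\boldsymbol\lambda$. Use Lemma~\ref{lem:deform}(ii), (iii) and Cauchy's estimate on $|\xi|=1/2$. For $i\le I_0$ this gives
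\[
\norm{X^{\mathbf a}_{k,i}(\mathbf z)}\le E:=2^{I_0}(1+s\eta)\exp(12s^2\theta\eta N).
\]
By Lemma~\ref{lem:mom}(ii), the distance of $x_k(\mathbf p)$ from $\operatorname{im}V$ is at most
\[
\delta=\theta^{-1}e^{-2\theta I_0}+2(I_0+1)E\,(4/7)^J .
\]

\emph{Step 4: the order.}
The numbers $N$, $\eta$, $1/\theta$ and $1/\nu$ are at most $e^{K\Lambda}$. So some $I_0\le K\Lambda/\theta$ makes the first term of $\delta$ at most $\eps/(4N^2)$. By \eqref{eq:balance}, $\log E\le K\Lambda/\theta$. So some $J\le K\Lambda/\theta$ does the same for the second term. Lemma~\ref{lem:proj} then gives error at most $\eps$. By Lemma~\ref{lem:mom}(i) and \eqref{eq:balance}, the order is at most
\[
N(I_0+1)\,s^{1+2s\nu'N}(2+1/\nu')^se^{10sN/L}(9/4)^J,
\]
which is at most $\exp\bigl(K(1/\theta+\nu/\gamma)\Lambda\bigr)$.
\end{proof}

These moments can be computed as in Algorithm~\ref{alg}, by running the recursion for each label and truncating in $\xi$ as well.

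For the class $\EE$, projecting the state may destroy stability. We project transition matrices instead. We need the Kadets--Snobar theorem \cite{ks}: a subspace of dimension $n$ of a normed space is the range of a linear projection of norm at most $\sqrt n$.

\begin{Theorem}\label{th:exp}
Let $\alpha$ be as in Lemma~\ref{lem:scale}. For all sufficiently small $\eps$, every $\Sigma\in\EE$ is within error $\eps$ of a parallel connection of chains of total order at most $\eps^{-K\alpha}$. This approximation is affine, and it is stable under arbitrary scheduling because it has finite memory.
\end{Theorem}

\begin{proof}
Use the norm from the definition of $\EE$. Extend it to complex vectors by $\sup_\varphi\norm{\RE(e^{\mathrm i\varphi}x)}$. This preserves the induced norms of real matrices. Take $L$, $R$, $\sigma$ from Lemma~\ref{lem:scale}, and put $\omega=\sqrt\sigma/R\le6/7$. Fix $m\ge1$ such that $e^m$ exceeds both $1/\omega$ and $(2+\operatorname{diam}\PP/\nu)^{n_p}$.

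Let $F(\mathbf z)=A(z(mL-1))\cdots A(z(0))$, and let $\mathbf z$ be within $70/L$ of a slow $\mathbf p$. Expand $F(\mathbf z)$ in the differences $A(z(t))-A(p(t))$. A term with $j$ differences contains $j+1$ products along slow sequences, each of norm at most $M$. Hence
\[
\norm{F(\mathbf z)}\le M(1+K/L)^{mL}\le e^{Km}.
\]

Let $W_j$ be the span of the moments of $F$ of weight at most $j$. By Lemma~\ref{lem:mom}, $\dim W_j\le e^{Km}\sigma^j$, and $F(\mathbf p)$ is within $e^{Km}R^{-j}$ of $W_j$. Let $\Pi_j$ be a Kadets--Snobar projection of the space of real matrices onto $W_j$. Then $\norm{F(\mathbf p)-\Pi_jF(\mathbf p)}\le e^{Km}\omega^j$. Put $F_0=\Pi_0F$ and $F_j=(\Pi_j-\Pi_{j-1})F$. The function $F_j$ is multi-affine with values in $W_j$, and on slow sequences
\[
F=\sum_{j\ge0}F_j,\qquad\norm{F_j}\le e^{Km}\omega^j .
\]

Now let $N$ be a horizon and $k<N$. Split the $k$ factors $A$ in $h_k$ into $g=\lfloor k/(mL)\rfloor$ consecutive copies of $F$ and a final remainder. Note that $mg\le N/L$. Expand each copy as above, and let $\bar h_k$ consist of the terms whose indices satisfy $j_1+\dots+j_g\le J$. On slow sequences,
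\[
|h_k-\bar h_k|\le\frac{Me^{Kmg}\,\omega^{J/2}}{(1-\sqrt\omega)^{g}}\le Me^{KN/L}\omega^{J/2}.
\]

At most $2^{J+g}$ index tuples are kept. Expand each $F_{j}$ in a basis of $W_{j}$, and expand $B(p(0))$ into its $n_p+1$ terms. Then $\bar h_k$ becomes a sum of at most $Ke^{KN/L}(2\sigma)^J$ products. The factors of each product are scalar multi-affine functions of consecutive, disjoint groups of at most $mL$ scheduling values.

Such a product is the kernel of a chain of order at most $N(n_p+1)^{mL}$. Indeed, let the state be the Kronecker product of the vectors $(1,p(t)^\T)^\T$ read so far in the current group, multiplied by the factors of the completed groups.

Connect all these chains in parallel, for all $k<N$. The order is at most $KN^2(n_p+1)^{mL}e^{KN/L}(2\sigma)^J$. By \eqref{eq:young}, the error is at most
\[
NMe^{KN/L}\omega^{J/2}+2Me^{-\gamma N}/\gamma .
\]
Let $\Lambda=\log(1/\eps)$. The error is at most $\eps$ for suitable $N=\Lambda/\gamma+O(1)$ and $J\le K(1+1/(\gamma L))\Lambda/\log(1/\omega)$, once $\eps$ is small. Since $mL$ does not depend on $\eps$ or $\Sigma$, the logarithm of the order is eventually at most $K\Gamma\Lambda\le K\alpha\Lambda$.
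\end{proof}

\section{WORST-CASE EXAMPLES}\label{sec:ex}

In this section $\bar\Sigma$ is any linear model of order $r$ whose matrices at time $t$ are functions of $t$ and of the values $p(\tau)$ with $|\tau-t|\le\Delta$. The first inequality in \eqref{eq:young} still holds, with $\bar h_k$ the response at time $k+1$ to an impulse at time $0$.

The examples store information about the scheduling signal in their state. We will use the following fact. Let $H$ be an $n\times n$ Hadamard matrix, which exists whenever $n$ is a power of two. Then
\begin{equation}\label{eq:had}
\max_{a,b}|H_{ab}-\bar H_{ab}|\le\tfrac12\ \Longrightarrow\ \operatorname{rank}\bar H\ge\tfrac34n .
\end{equation}
Indeed, all singular values of $H$ equal $\sqrt n$. So the Eckart--Young theorem gives $(n-\operatorname{rank}\bar H)\,n\le\norm{H-\bar H}_F^2\le n^2/4$.

\begin{Definition}[Recorder]
Let $D\ge2$ be a power of two, $L\ge1$ any integer, and $0<\kappa\le1$. A $(D,L,\kappa)$-\emph{recorder} consists of affine matrices $G_0(p),\dots,G_{L-1}(p)$ of norm at most one on $\PP$, and slow sequences $\mathbf p^1,\dots,\mathbf p^D$ of length $L$. All sequences start and end at the same point $p_*$, and
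\[
G_{L-1}(p^j(L-1))\cdots G_0(p^j(0))=\kappa_j\mathbf e_j,\qquad\kappa_j\ge\kappa,
\]
where $\mathbf e_j$ is the $j$th unit vector of $\mathbb R^D$.
\end{Definition}

\begin{Lemma}\label{lem:rec}
Suppose that a $(D,L,\kappa)$-recorder exists. For every $m\ge1$ there is a $\Sigma\in\QQ$ such that error at most $\frac12e^{-4\gamma\Delta}(\kappa e^{-\gamma L})^{4m}$ requires $r\ge\frac12D^{m/2}$. Consequently, the worst-case order $r(\eps)$ for error $\eps$ satisfies
\begin{equation}\label{eq:low}
\liminf_{\eps\to0}\frac{\log r(\eps)}{\log(1/\eps)}\ge\frac{\log D}{8\,(\gamma L+\log(1/\kappa))}.
\end{equation}
\end{Lemma}

\begin{proof}
Run the recorder $2m$ times, using the factors $I_{D^{i-1}}\otimes G_t(p)$ in the $i$th run. Insert $2\Delta$ identity factors after the $m$th run. For words $a,b\in\{1,\dots,D\}^m$, apply the sequences listed by $a$, wait at $p_*$ during the identity factors, and apply the sequences listed by $b$. The result is $\kappa_a\kappa_b\,\mathbf e_a\otimes\mathbf e_b$, where $\kappa_a,\kappa_b\ge\kappa^m$ are the products of the corresponding $\kappa_j$.

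Let $H$ be a Hadamard matrix of size $D^m$. Multiply the coordinate $(a,b)$ by $H_{ab}$, and then apply the transposes of all previous factors in reverse order. The sign matrix is absorbed into the first transposed factor. There are $k=4mL+4\Delta$ factors in total. Multiply each by $e^{-\gamma}$, and add the constant $1$ as input and output factor. The resulting chain lies in $\QQ$.

Let $\mathbf p^{ab}$ be the signal described above followed by its time reversal, with $p_*$ added at both ends. It is slow, and
\[
h_k(\mathbf p^{ab})=e^{-\gamma k}\kappa_a^2\kappa_b^2H_{ab}.
\]

Cut the time axis in the middle of each of the two waiting periods. Between the cuts, the matrices of $\bar\Sigma$ depend only on $b$. Outside, they depend only on $a$. Thus
\[
\bar h_k(\mathbf p^{ab})=\ell_a^\T\Phi_bv_a=\operatorname{tr}(v_a\ell_a^\T\Phi_b)
\]
with $\ell_a,v_a\in\mathbb R^r$ and $\Phi_b\in\mathbb R^{r\times r}$. As a matrix indexed by $a$ and $b$, this has rank at most $r^2$. Division by $e^{-\gamma k}\kappa_a^2\kappa_b^2$ preserves the rank. Under the assumed error bound, it gives a matrix within $1/2$ of $H$ in every entry. By \eqref{eq:had}, $r^2\ge\frac34D^m$. To obtain \eqref{eq:low}, take the largest $m$ allowed by $\eps$.
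\end{proof}

Fix an affine function $\chi$ which maps $\PP$ onto $[0,1]$, and points $p_*,p^*\in\PP$ with $\chi(p_*)=0$ and $\chi(p^*)=1$. Put $\mu=\nu/\max(1,|p^*-p_*|)$, so that $c\nu\le\mu\le\nu$. We identify a sequence $\chi_t$ in $[0,1]$ with the signal $p_*+\chi_t(p^*-p_*)$. This signal is slow if $|\chi_{t+1}-\chi_t|\le\mu$.

The \emph{tent} of half-width $\ell$ and slope $\varsigma$ is the sequence $\varsigma\min(t,2\ell-t)$, $0\le t\le2\ell$. Its height is $\varsigma\ell$ and its sum is $\varsigma\ell^2$.

\begin{Example}[Crossing the scheduling set]\label{ex:cross}
Let $\ell=\lceil1/\mu\rceil$. Use the zero sequence and the tent of half-width $\ell$ and height one. Take $G_\ell=(1-\chi,\chi)^\T$, and identities for the other factors. This is a $(2,2\ell+1,1)$-recorder, so \eqref{eq:low} gives the exponent $c\nu/\gamma$.
\end{Example}

\begin{Example}[Many weak rotations]\label{ex:weak}
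Let $\nu\ge\gamma^2$. Choose $\ell=\lceil K_1(\nu\gamma)^{-1/3}\rceil$, with a constant $K_1\ge1$ so large that $S:=\mu\ell^2\ge5$. This is possible because $\nu(\nu\gamma)^{-2/3}\ge1$. We claim the exponent $c/(\gamma\ell)\ge c(\nu/\gamma^2)^{1/3}$. If $\mu\ell\ge1$, it follows from Example~\ref{ex:cross}.

Otherwise use the zero sequence and the tent $\chi_t$ of half-width $\ell$ and slope $\mu$. Identify $\mathbb R^2$ with $\mathbb C$. Start from $\mathbf e_1=1$, and multiply at each step by $1-\chi(p)+\chi(p)e^{\mathrm i\varphi}$, which has modulus at most one on $\PP$. The zero sequence produces $\mathbf e_1$. For $0\le\varphi\le\pi/2$, the multipliers $\zeta_t$ along the tent satisfy
\[
\arg\zeta_t\ge\chi_t\sin\varphi\ge\frac{2\chi_t\varphi}{\pi},\qquad|\zeta_t|^2\ge1-\chi_t\varphi^2 .
\]
By continuity, $\sum_t\arg\zeta_t=\pi/2$ for some $\varphi\le\pi^2/(4S)\le3/S$. The tent then produces $\kappa\mathbf e_2$. Since $\varphi^2\le1/2$,
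\[
\log(1/\kappa)\le S\varphi^2\le9/(\mu\ell^2)\le K\gamma\ell .
\]
Now \eqref{eq:low} proves the claim. The angle grows linearly in $\varphi$ and the loss only quadratically, as in interaction-free measurement \cite{kwiat}.
\end{Example}

\begin{Example}[Rotations on an ellipsoid]\label{ex:ell}
Let $\PP$ be an ellipsoid with $n_p\ge2$. Choose affine coordinates $\rho_1,\dots,\rho_{n_p}$ in which it is the unit ball. Start from $\mathbf e_1=1\in\mathbb C$, and multiply at each step by $\rho_1(p)+\mathrm i\rho_2(p)$. Use the signals $\rho=(\cos\varphi_t,\sin\varphi_t,0,\dots,0)$, where $\varphi_t$ is either zero or the tent of half-width $\ell$ and sum $\pi/2$. They are slow for a suitable $\ell\le K\nu^{-1/2}$, and they produce $\mathbf e_1$ and $\mathbf e_2$. This is a $(2,2\ell+1,1)$-recorder, so \eqref{eq:low} gives the exponent $c\sqrt\nu/\gamma$.
\end{Example}

\begin{Example}[The position of a spike]\label{ex:spike}
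Let $\nu<\gamma^2$, and let $D$ be the least power of two with $D\ge\gamma^{-1}\log(1/\nu)$. For $1\le j\le D$, let the $j$th sequence have $\chi_j=\mu$ and $\chi_t=0$ for the other $t\in\{0,\dots,D+1\}$.

In $\mathbb R^{D+1}$, let $P_t$ be the permutation matrix which exchanges $\mathbf e_0$ and $\mathbf e_t$. Take $G_0=\mathbf e_0$ and $G_t=(1-\chi)I+\chi P_t$ for $1\le t\le D$. Let $G_{D+1}$ delete coordinate $0$. This is a $(D,D+2,\mu)$-recorder. The denominator in \eqref{eq:low} is at most $K\log(1/\nu)$, so we get the exponent $c\alpha$ with $\alpha$ as in Theorem~\ref{th:main}(a).
\end{Example}

\begin{Example}[A non-quadratic Lyapunov function]\label{ex:l1}
We construct members of $\EE$ which need the exponent $c\sqrt\nu/\gamma$ on any $\PP$. Choose $\ell\le K\nu^{-1/2}$ with $\ell\ge5$ and $\mu\ell^2\ge5$, and put $L=2\ell+1$. Encode the bit $0$ by a window of $L$ zeros, and the bit $1$ by the tent of half-width $\ell$ and sum $5$.

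By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{0,1\}^m$. So greedy selection gives a code with distances above $m/4$ whose size $n$ is a power of two, with $n\ge e^{m/8}/2$. Let $H$ be a Hadamard matrix indexed by the code. For codewords $a,b$, let $\mathbf p^{ab}$ encode $a$, wait $2\Delta$ steps at $p_*$, and encode $b$, with $p_*$ added at both ends. Put $k=2mL+2\Delta$.

Take the chain with $G_0=1$ and $G_t=e^{-\gamma}I\otimes(1-\chi,\chi)^\T$ for $1\le t\le k$. Its last state is $e^{-\gamma k}$ times the joint law of $k$ independent bits with means $\chi(p(t))$. Define the constant row $G_{k+1}$ on bit strings as follows. Take the logical OR within each window, decode the two resulting words to nearest codewords $a'$ and $b'$, and return $H_{a'b'}$. In the $\ell_1$ norm, $\norm{A(p)}\le e^{-\gamma}$ on $\PP$ and $\norm{B}=\norm{C}=1$. So the chain lies in $\EE$.

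Along $\mathbf p^{ab}$, each OR differs from the encoded bit with probability at most $e^{-5}$. A word is decoded correctly unless it has more than $m/8$ errors. By Markov's inequality, this has probability at most $8e^{-5}$. Hence
\[
|e^{\gamma k}h_k(\mathbf p^{ab})-H_{ab}|\le32e^{-5}<1/4 .
\]
A cut in the middle of the waiting period shows that the matrix $\bar h_k(\mathbf p^{ab})$ has rank at most $r$. By \eqref{eq:had}, error at most $e^{-\gamma k}/4$ requires $r\ge\frac38e^{m/8}$. Letting $m\to\infty$ gives the exponent $1/(16\gamma L)\ge c\sqrt\nu/\gamma$.
\end{Example}

\emph{Proof of Theorem~\ref{th:main}:}
The upper bounds in (a) and (b) are Theorem~\ref{th:general} for $\QQ$ and Theorem~\ref{th:exp} for $\EE$. The upper bound in (c) is Theorem~\ref{th:poly}. The lower bound in (a) follows from Example~\ref{ex:spike} and $\QQ\subseteq\EE$. In (b) it follows from Examples~\ref{ex:ell} and \ref{ex:l1}, and in (c) from Examples~\ref{ex:cross} and \ref{ex:weak}. All lower bounds were proved for an arbitrary fixed $\Delta$. \hfill$\blacksquare$

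\begin{Remark}[Other scheduling sets]
Examples~\ref{ex:cross} and \ref{ex:weak} and Theorem~\ref{th:general} apply to every $\PP$. So for $\nu\ge\gamma^2$ the exponent of $\QQ$ always lies, up to constant factors, between those of cases (c) and (b). Polytopes and ellipsoids attain the two extremes.
\end{Remark}

\begin{Remark}[Constant scheduling]
For constant signals, the vectors $A(p)^kB(p)$, $k<N$, span at most $N(N+1)^{n_p}$ dimensions. The proof of Lemma~\ref{lem:proj} then gives an order which is polynomial in $\log(1/\eps)$. By Theorem~\ref{th:main}(a), this fails for every positive rate bound.
\end{Remark}

\section{CONCLUSIONS}

For single-input single-output, discrete-time affine LPV models, we determined up to constant factors how the worst-case order exponent depends on the rate bound $\nu$ and the decay rate $\gamma$. It is bounded for $\nu\le\gamma^2$. Above this threshold it follows a square-root law for exponentially stable models, and for quadratically stable models on ellipsoids of dimension at least two. For quadratically stable models on polytopes it follows a cube-root law, until the term $\nu/\gamma$ takes over at $\nu=\sqrt\gamma$. In the quadratically stable cases, moment matching along staircase signals attains these exponents with an a priori error bound. The exact constants, their dependence on $n_p$, and the exponent of $\QQ$ on other convex sets remain open.

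\end{document}
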